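# Minimax Regret of Quantum Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum access to the rewards reduces the regret of finite-armed and linear bandits from $\sqrt T$ to polylogarithmic in the horizon $T$. This paper determines what remains of this gain in contextual bandits with $K$ actions, where the learner competes with an arbitrary class of $N$ policies. The learner may run the context generator and the reward function forwards, backwards, and on superpositions of contexts and actions. First, we prove a converse theorem that limits how fast quantum queries can identify a policy planted in a random class. Then, we show that the minimax regret of learners that play policies from the class is $\Theta(\min\{T,\sqrt{KT\ln N}\})$ once $N$ exceeds a fixed polynomial in $KT$. This is the classical rate. For learners that may play any policy, we prove the same bound up to a factor $\sqrt{\ln K}$ when $\ln N\gtrsim\ln K\ln(KT)$. Finally, we show that agnostic learning of large classes of $N$ classifiers takes $(1+o(1))\ln N/(2\epsilon^2)$ calls to a state-preparation unitary and its inverse, which matches the classical sample complexity in the leading constant.

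## I. Introduction

Contextual bandits model repeated decisions taken with side information [1]. At each step, a context $x$ is drawn from an unknown distribution $\mu$. The learner picks an action $a\in[K]$ and receives a reward with unknown mean $r(x,a)$. A *policy* $\pi$ maps contexts to actions, and its value is $V(\pi)\triangleq\mathbb E_{x\sim\mu}[r(x,\pi(x))]$. The learner is given a class $\Pi$ of $N$ policies and competes with $V^\star\triangleq\max_{\pi\in\Pi}V(\pi)$. With no assumption on $\mu$ or $r$, the Exp4 algorithm has regret at most $\sqrt{2KT\ln N}$ [1], [2].

When the environment is a program, a quantum learner can do more than sample from it.

**Example 1** (Dispatch simulator). A delivery company owns a simulator that generates a random order and scores any of $K$ ways of handling it. The company wants to do as well as the best of $N$ dispatch rules, and has no model of the scores. Once compiled into a reversible circuit, the simulator can be inverted and applied to superpositions of orders and decisions. *The company would like to know whether this reduces the number of runs it needs.* Algorithm 1 describes the interaction.

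> **Algorithm 1: Interaction with coherent access**
>
> **Input:** a policy class $\Pi$, a context oracle and a reward oracle.
>
> For $t=1,\dots,T$:
> 1. The learner measures part of its quantum memory and announces a policy $\pi_t$.
> 2. It incurs regret $V^\star-V(\pi_t)$.
> 3. It makes two oracle calls of its choice, interleaved with arbitrary quantum operations.

Coherent access gives two known gains. Amplitude estimation yields regret polylogarithmic in $T$ for finite-armed bandits, linear bandits and tabular reinforcement learning [3], [4]. Amplitude amplification finds the best of $K$ arms at a cost that scales as $\sqrt K$ [5]. These results concern environments described by few parameters. *Our goal is to decide whether either gain extends to a general policy class at a cost logarithmic in its size.*

**Table I.** Worst-case bounds. Regrets are capped at $T$, and $C$ is a universal constant.

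| Setting | Condition | Classical upper bound | Quantum lower bound |
|---|---|---|---|
| Regret, policies played from $\Pi$ | $\ln N\ge C\ln(KT)$ | $\sqrt{2KT\ln N}$ | $\Omega(\sqrt{KT\ln N})$ (Thm 2) |
| Regret, arbitrary policies | $\ln N\ge C\ln K\ln(KT)$ | $\sqrt{2KT\ln N}$ | $\Omega(\sqrt{KT\ln N/\ln K})$ (Thm 3) |
| Calls to learn $N$ classifiers | $\epsilon\to0$, $\frac{\ln N}{\ln(1/\epsilon)}\to\infty$ | $(1+o(1))\frac{\ln N}{2\epsilon^2}$ | $(1-o(1))\frac{\ln N}{2\epsilon^2}$ (Thm 4) |
| Calls to learn in VC dimension $d$ | $d\ge C\ln(1/\epsilon)$ | $O(d/\epsilon^2)$ | $\Omega(d/\epsilon^2)$ (Thm 4) |

*Contributions.*

1. **A Converse for Quantum Queries.** We reduce lower bounds against adaptive quantum algorithms to an approximation problem. It suffices to approximate the square root of a likelihood ratio by an operator of small norm, on average over a random policy. We build such operators explicitly.
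2. **Minimax Regret.** For large classes, Exp4 is optimal up to a constant among quantum learners that play policies from $\Pi$. Among all quantum learners, it is optimal up to $O(\sqrt{\ln K})$. Thus, neither the gain in $T$ nor the polynomial gain in $K$ extends.
3. **The Leading Constant in Agnostic Learning.** For binary classification with large classes, one coherent call is asymptotically worth one classical sample in the worst case. The lower bound covers improper learners that also have quantum membership queries.

*Outline.* Section II reviews earlier work. Section III defines the model and the hard environments. Section IV presents the converse, and Section V applies it. Complete proofs are in the appendices.

## II. Related Works

*a) Quantum Bandits.* Regret minimisation with reward unitaries was introduced in [3]. Lower bounds for finite-armed and linear bandits appear in [6], [7], and they are logarithmic in $T$. The speedup disappears if the oracle is a noisy channel that redraws its randomness at each call [8]. Our oracles are fixed unitaries, so that obstruction does not apply.

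*b) Classical Lower Bounds.* The bounds of order $\sqrt{KT\ln N/\ln K}$ in [9], [10] combine about $\ln N/\ln K$ independent $K$-armed problems. Each of these is easy under coherent access, so a different construction is needed. To our knowledge, no quantum lower bound polynomial in $T$ was known for policy classes with $\ln N$ polylogarithmic in $T$.

*c) Quantum PAC Learning.* Copies of a quantum example do not improve the order of the sample complexity [11]. The same holds for forward calls to a state-preparation unitary, including in the agnostic case [12]. With the inverse, *realisable* learning takes only $\tilde O(d/\sqrt\epsilon)$ calls [13]. Theorem 4 treats agnostic learning with the inverse. The best of $N$ means can be selected with $\tilde O(\sqrt N/\epsilon)$ calls, and this is optimal when each mean has its own oracle [5], [14]. That lower bound does not cover hypotheses evaluated on shared data. Lower bounds for multivariate mean estimation [15] concern the recovery of a whole vector, whereas a learner only has to select one good policy.

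*d) Proof Techniques.* Our converse is an adversary argument [16], [17] that compares uniform and planted inputs, as in [18]. It uses the degree bound of [19]. The decomposition by rows in Lemma 3 is the one underlying [18] and compressed oracles [20]. Truncating likelihood ratios is standard in coding converses [21], and operator concentration for random codebooks goes back to [22]. Lemma 2 follows the pattern of complex interpolation [23], and the dimension count in Proposition 2 is that of [24]. The new steps are the use of concentration on the *commutator* of a truncation with a query, and the explicit truncations that retain the factor $K$.

## III. Coherent Access for Contextual Bandits

### A. Background: Oracles and Regret

The context set $\mathcal X$ is finite. An *environment* consists of $\mu$, a function $r:\mathcal X\times[K]\to[0,1]$, and two unitaries satisfying
$$O_\mu|0\rangle=\sum_x\sqrt{\mu(x)}\,|x\rangle,\qquad O_r|x,a,0\rangle=|x,a\rangle\Big(\sqrt{1-r(x,a)}\,|0\rangle+\sqrt{r(x,a)}\,|1\rangle\Big).$$
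A *call* applies one of them, its inverse, or a controlled version to any registers. The learner's memory has arbitrary finite dimension, and its computation is unrestricted.

The calls in Algorithm 1 need not follow $\pi_t$. Hence, our lower bounds also hold in models where the learner can only execute the policy it pays for. Randomised policies add nothing, since the learner can draw a deterministic policy with the same expected value.

**Definition 1** (Minimax regret). Let
$$\mathrm{Reg}(T,K,N)\triangleq\sup_{\mathcal X,\,|\Pi|\le N}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E\Big[\sum_{t=1}^T\big(V^\star-V(\pi_t)\big)\Big].$$
A learner is *proper* if it only announces policies in $\Pi$. Restricting the infimum to proper learners defines $\mathrm{Reg}^{\rm prop}(T,K,N)$.

Two calls followed by measurements simulate a classical round. Exp4 is proper, since it can draw its policy before seeing the context. Thus, Lemma 6 gives
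$$\mathrm{Reg}(T,K,N)\le\mathrm{Reg}^{\rm prop}(T,K,N)\le\min\{T,\sqrt{2KT\ln N}\}.\tag{1}$$

### B. Tables with a Planted Policy

Let $k\triangleq\lfloor K/2\rfloor$. We identify the actions with the vectors $\pm e_1,\dots,\pm e_k\in\mathbb R^k$. If $K$ is odd, the last action is a copy of $e_1$.

A *table* $z$ has $n$ rows. Row $i$ holds a *tag* $u_i\in\mathbb Z_U$ and signs $y_i\in\{\pm1\}^k$. The table is *untagged* if $U=1$. It defines an environment on $\mathcal X=[n]\times\mathbb Z_U$ by
$$\mu_z=\mathrm{Unif}\{(i,u_i):i\in[n]\},\qquad r_z((i,u),a)=\frac{1+\langle a,y_i\rangle}{2}.$$
The oracle $O_\mu$ applies a Fourier transform to the row register and then adds $u_i$ to the tag register. The oracle $O_r$ adds the reward modulo 2 to the last qubit. We write $V_z$ for the value in this environment.

Fix $\beta\in(0,1/2]$. For a policy $f$, the *planted law* $\mathbb P_f$ has density
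$$L_f(z)\triangleq\prod_{i=1}^n\big(1+\beta\langle f(i,u_i),y_i\rangle\big)$$
with respect to the uniform law on tables. Under $\mathbb P_f$, the rows are independent, the tags are uniform, and $\mathbb E[y_i\mid u_i]=\beta f(i,u_i)$. Hence, every fixed policy $\pi$ satisfies
$$\mathbb E_{z\sim\mathbb P_f}[V_z(\pi)]=\frac12+\frac\beta2\langle\pi,f\rangle,\qquad\text{where }\langle\pi,f\rangle\triangleq\frac1{nU}\sum_{x\in\mathcal X}\langle\pi(x),f(x)\rangle.\tag{2}$$

Our classes consist of $N$ independent uniformly random policies $f_1,\dots,f_N$, which are revealed to the learner. In the *planted experiment*, $J$ is uniform on $[N]$ and $z\sim\mathbb P_{f_J}$.

### C. From Calls to Polynomials

Let $\mathcal H$ be the space of complex functions of $z$, with the $L^2$ norm of the uniform law. Let $\mathcal C$ be the set of functions
$$z\mapsto e^{2\pi\sqrt{-1}\,bu_i/U}\,y_{ij}^{\,c},\qquad i\in[n],\ j\in[k],\ b\in\mathbb Z_U,\ c\in\{0,1\}.$$
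Let $\mathcal V_t$ be the span of the products of $t$ elements of $\mathcal C$. These spaces increase with $t$, and $\dim\mathcal V_t\le(2nkU)^t$. For untagged tables, $\mathcal V_t$ consists of the polynomials of degree at most $t$ in the signs. Throughout, $D\triangleq(2nkU)^q$.

**Proposition 1** (Normal form). On table environments, a learner with at most $q$ calls can be written as
$$\psi_t(z)=W_tO_t(z)\psi_{t-1}(z),\qquad t=1,\dots,q,$$
followed by a projective measurement. The unit vector $\psi_0$ and the unitaries $W_t$ do not depend on $z$. Each $O_t(z)$ is diagonal in a basis independent of $z$, with entries in $\mathcal C$. In particular, every coordinate of $\psi_t$ lies in $\mathcal V_t$.

We call any procedure of this form a *$q$-query algorithm*.

## IV. A Converse for Quantum Queries

Classical lower bounds add up the information contributed by each observation. This fails under coherent access, where a bias $\beta$ can be detected with $O(1/\beta)$ calls. We show that an algorithm cannot obtain this gain for most members of a large random class at once.

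### A. Truncations and Identification

Below, $\mathbb E_f$ is the expectation over a uniformly random policy.

**Definition 2** (Truncation). A *$(\Lambda,\delta)$-truncation at degree $q$* is a family of linear maps $\Gamma_f:\mathcal V_q\to\mathcal H$ such that $\|\Gamma_f\|^2\le\Lambda$ for every $f$, and
$$\mathbb E_f\big\|\Gamma_fv-\sqrt{L_f}\,v\big\|^2\le\delta^2\|v\|^2\qquad\text{for every }v\in\mathcal V_q.$$

**Theorem 1** (Converse). Suppose that a $(\Lambda,\delta)$-truncation at degree $q\ge1$ exists. With probability at least $3/4$ over $f_1,\dots,f_N$, every $q$-query algorithm that outputs a list $\mathcal L$ of at most $\ell$ indices satisfies, in the planted experiment,
$$\sqrt{\mathbb P(J\in\mathcal L)}\le\sqrt{\frac{\ell\Lambda}{N}}+(q+1)\sqrt{32\delta^2+\frac{4\Lambda\ln(8D)}{N}}.$$

*Proof Sketch.* The algorithm depends on the class, so we need a bound that is uniform over its states. The error $\Gamma_f-\sqrt{L_f}$ is small on average, but its norm is too large for concentration. However, $\sqrt{L_f}$ commutes with every query. The commutator of $\Gamma_f$ with a query is therefore small on average, and its norm is at most $2\sqrt\Lambda$. The matrix Chernoff bound applies to it, and we sum over the $q$ queries. Appendix B has the proof.

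We use the theorem in the following form.

**Corollary 1.** Let $B\ge100$, $q,k\le B$, $n\le B^7$ and $U\le B^{20}$. Suppose that a $(\Lambda,2B^{-3})$-truncation at degree $q$ exists and that $N\ge\Lambda B^8$. With probability at least $3/4$ over the class, every $q$-query algorithm with $|\mathcal L|\le2B^2$ has $\mathbb P(J\in\mathcal L)\le1/B$.

### B. Constructing Truncations

The quantity $\ln\Lambda$ plays the role of the information gathered by the algorithm. The first construction charges for reading the entire table.

**Lemma 1** (Short tables). Let $\delta\in(0,1)$. An untagged table with at most $q$ rows has a $(\Lambda,\delta)$-truncation at degree $q$ with
$$\ln\Lambda=q\big(\beta^2/2+\beta^4\big)+3\beta\sqrt{q\ln(1/\delta)}.$$

The second uses the fact that only one of the $k$ signs in each row is biased.

**Lemma 2** (Many actions). Let $\nu,\delta\in(0,1/4]$. An untagged table with $n$ rows has a $(\Lambda,\delta)$-truncation at degree $q$ with
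$$\ln\Lambda=\Big(11\beta^2\big(n\nu+q/k\big)+3\ln(1/\delta)\Big)\ln(1/\nu).$$

The third shows that, with enough tags, a long table behaves like one with $q$ rows.

**Lemma 3** (Hidden contexts). Let $\Lambda\ge1$. Suppose that for every $1\le m\le q$, the untagged table with $m$ rows has a $(\Lambda,\delta)$-truncation at degree $q$. Then, for all $n$ and $U$, the tagged table has a $(\Lambda,\delta+n/\sqrt U)$-truncation at degree $q$.

The three lemmas are proved in Appendix C.

## V. Lower Bounds on Regret

We first bound the suboptimality of a single policy $\hat\pi$ returned after $q$ calls. Regret bounds follow by taking $q=2T$ and returning $\pi_t$ for a uniformly random $t$. In this section, $c$ and $C$ are positive universal constants.

### A. Proper Learners

**Theorem 2** (Minimax regret of proper learners). Let $K\ge2$, $q\ge1$ and $\ln N\ge C\ln(Kq)$. There is a class of at most $N$ policies on which every proper learner with $q$ calls has, in some environment,
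$$\mathbb E[V^\star-V(\hat\pi)]\ge c\min\Big\{1,\sqrt{K\ln N/q}\Big\}.$$
Consequently, if $\ln N\ge2C\ln(KT)$, then
$$\mathrm{Reg}^{\rm prop}(T,K,N)=\Theta\big(\min\{T,\sqrt{KT\ln N}\}\big).$$

*Proof Sketch.* We take an untagged table with $\Theta(\ln N/\beta^2)$ rows. This is long enough for the planted policy to beat all the others by $\beta/4$. Lemma 2, with a small constant $\nu$, shows that finding it takes $\Omega(K\ln N/\beta^2)$ queries.

The theorem has three implications.

*1. No gain from superposition over actions.* The dependence on $K$ is the classical one. This holds even though the hard environments have deterministic rewards and a known context distribution.

*2. The class has to be large.* Treating each policy as an arm gives regret $O(N\ln T)$ [3]. Thus, some polynomial lower bound on $N$ is necessary. We have not optimised its exponent.

*3. Policy search in reinforcement learning.* Attach to each context a known deterministic tree with $A$ actions and depth $H$, with rewards at the leaves. This is a contextual bandit with $K=A^H$. For small $\epsilon$ and $\ln N$ at least a large constant times $\ln(A^H/\epsilon)$, reaching expected suboptimality $\epsilon$ within the class takes $\Omega(A^H\ln N/\epsilon^2)$ calls.

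### B. Arbitrary Learners

An improper learner can memorise part of a short table and outperform the whole class. We prevent this by using long tables with tags.

**Proposition 2** (From identification to value). Let $B\ge100$ be an integer with $q,k,1/\beta,\ln N\le B$. Suppose that the hypothesis of Lemma 3 holds with $\delta=B^{-3}$ and that $N\ge\Lambda B^8$. Set $n=B^7$ and $U=B^{20}$. Then there are $f_1,\dots,f_N$ such that, in the planted experiment, the policy $\hat\pi$ returned by any $q$-query algorithm satisfies

- (a) $V^\star-V_z(\hat\pi)\ge\frac\beta2\left(1-\frac3B\right)$ with probability at least $1-2/B$;
- (b) $\mathbb E[V^\star-V_z(\hat\pi)]\ge\frac\beta2\left(1-\frac4B\right)$.

Combining this with Lemma 2 for $\nu=1/(4k)$ gives the general bound.

**Theorem 3** (Minimax regret of arbitrary learners). Let $K\ge2$, $q\ge1$ and $\ln N\ge C\ln K\ln(Kq)$. There is a class of at most $N$ policies on which every learner with $q$ calls has, in some environment,
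$$\mathbb E[V^\star-V(\hat\pi)]\ge c\min\Big\{1,\sqrt{\frac{K\ln N}{q\ln K}}\Big\}.$$
Consequently, if $\ln N\ge2C\ln K\ln(KT)$, then
$$\mathrm{Reg}(T,K,N)=\Omega\Big(\min\Big\{T,\sqrt{\frac{KT\ln N}{\ln K}}\Big\}\Big).$$

By (1), the dependence on $T$ and $N$ is tight.

*Open Problem.* For improper learners, a factor $\sqrt{\ln K}$ separates our bound from (1). We do not know whether a quantum learner can gain this factor on every class.

### C. Agnostic Classification

Here, the data follow a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. A call applies a unitary that prepares $\sum_{x,y}\sqrt{\mathcal D(x,y)}\,|x,y\rangle$, its inverse, or a controlled version. The learner may output any classifier. It *succeeds* if its error exceeds the smallest error in the class by at most $\epsilon$. Let $Q(N,\epsilon)$ be the number of calls needed to succeed with probability $2/3$, in the worst case over classes of at most $N$ classifiers, distributions and unitaries.

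**Theorem 4** (Leading constant). Let $0<\epsilon\le1/5$ and $N\ge3$. Define
$$B\triangleq\lceil100\,\epsilon^{-2}\ln N\rceil,\qquad\theta\triangleq9\epsilon^2+16\sqrt{\ln B/\ln N}.$$
If $1\le q\le(1-\theta)\ln N/(2\epsilon^2)$, there is a class of at most $N$ classifiers on which every learner with $q$ calls has worst-case success probability at most $2/B$. Consequently:

- (a) $Q(N,\epsilon)=(1+o(1))\dfrac{\ln N}{2\epsilon^2}$ as $\epsilon\to0$ and $\ln N/\ln(1/\epsilon)\to\infty$.
- (b) For $d\ge C\ln(1/\epsilon)$, the worst-case number of calls over classes of VC dimension at most $d$ is $\Theta(d/\epsilon^2)$.

Classical empirical risk minimisation attains both upper bounds. The hard distributions have deterministic labels, and the lower bound still holds if a call may also be a quantum membership query.

## VI. Conclusion and Future Works

We studied contextual bandits with coherent access to both contexts and rewards. For large policy classes, the minimax regret has the classical order for proper learners, and is within $O(\sqrt{\ln K})$ of it for all learners. In agnostic classification, even the leading constant is classical.

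Beyond the factor $\sqrt{\ln K}$, two questions remain. The first is to locate the class size at which the regret changes from logarithmic to polynomial. The second concerns structure. Our hard classes are random, and it would be useful to know which natural classes, such as linear or tree policies, are equally hard.

## References

[1] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[3] Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun, "Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets," *AAAI*, 2023.

[4] H. Zhong, J. Hu, Y. Xue, T. Li, and L. Wang, "Provably efficient exploration in quantum reinforcement learning with logarithmic worst-case regret," *ICML*, 2024.

[5] D. Wang, X. You, T. Li, and A. Childs, "Quantum exploration algorithms for multi-armed bandits," *AAAI*, 2021.

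[6] M. Liu, Z. Li, and J. C. S. Lui, "Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms," arXiv:2608.14319, 2026.

[7] M. Liu, Z. Li, and J. C. S. Lui, "Regret bounds for quantum linear bandits," arXiv:2611.15237, 2026.

[8] S. Buchholz, J. Kübler, and B. Schölkopf, "Multi-armed bandits and quantum channel oracles," arXiv:2301.08544, 2023.

[9] A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire, "Contextual bandit learning with predictable rewards," *AISTATS*, 2012.

[10] Y. Seldin and G. Lugosi, "A lower bound for multi-armed bandits with expert advice," *EWRL*, 2016.

[11] S. Arunachalam and R. de Wolf, "Optimal quantum sample complexity of learning algorithms," *JMLR*, 2018.

[12] N. Isogai, S. Yoshida, and M. Murao, "Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries," arXiv:2609.38403, 2026.

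[13] W. Salmon, S. Strelchuk, and T. Gur, "Provable advantage in quantum PAC learning," *COLT*, 2024.

[14] E. Bae, "Query-optimal quantum minimum finding from numerical estimators," arXiv:2611.26606, 2026.

[15] A. Cornelissen, Y. Hamoudi, and S. Jerbi, "Near-optimal quantum algorithms for multivariate mean estimation," *STOC*, 2022.

[16] A. Ambainis, "Quantum lower bounds by quantum arguments," *J. Comput. Syst. Sci.*, 2002.

[17] P. Høyer, T. Lee, and R. Špalek, "Negative weights make adversaries stronger," *STOC*, 2007.

[18] A. Belovs and R. Špalek, "Adversary lower bound for the k-sum problem," *ITCS*, 2013.

[19] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, 2001.

[20] M. Zhandry, "How to record quantum queries, and applications to quantum indifferentiability," *CRYPTO*, 2019.

[21] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, 1994.

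[22] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, 2002.

[23] E. M. Stein, "Interpolation of linear operators," *Trans. Amer. Math. Soc.*, 1956.

[24] E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, "How many functions can be distinguished with k quantum queries?" arXiv:quant-ph/9901012, 1999.

[25] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[26] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[27] M. Talagrand, "Sharper bounds for Gaussian and empirical processes," *Ann. Probab.*, 1994.

## Appendix A. Outline

- Appendix B proves the normal form and the converse.
- Appendix C constructs the truncations.
- Appendix D proves the results of Section V.
- Appendix E states the published results that we use.

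## Appendix B. The Converse

### A. Proof of Proposition 1

We defer all measurements, purify the learner's randomness, and pad to exactly $q$ calls.

In the Fourier basis of the tag register, adding $u_i$ is diagonal with entries $e^{2\pi\sqrt{-1}\,bu_i/U}$. In the Hadamard basis of the reward qubit, $O_r$ is diagonal with entries $1$ or $\pm y_{ij}$, where the sign depends only on the action. Inversion conjugates these entries, and a control adds entries equal to $1$. Thus, each call is a diagonal unitary with entries in $\mathcal C$, placed between two unitaries independent of $z$. We absorb the latter into $\psi_0$ and the $W_t$. The last claim follows by induction on $t$. $\square$

### B. Proof of Theorem 1

**Step 1: The commutators.** We identify a function with the operator that multiplies by it. Let $E_f\triangleq\Gamma_f-\sqrt{L_f}$. For $\chi\in\mathcal C$, define on $\mathcal V_{q-1}$
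$$\Delta_{f,\chi}\triangleq\Gamma_f\chi-\chi\Gamma_f=E_f\chi-\chi E_f.$$
Multiplication by $\chi$ is unitary and maps $\mathcal V_{q-1}$ into $\mathcal V_q$. The first expression therefore gives $\|\Delta_{f,\chi}\|^2\le4\Lambda$. The second gives $\mathbb E_f[\Delta_{f,\chi}^*\Delta_{f,\chi}]\preceq4\delta^2I$.

**Step 2: A good class.** Let $\kappa^2\triangleq32\delta^2+4\Lambda\ln(8D)/N$. We apply Lemma 4 with $R=4\Lambda$, $m=4N\delta^2$ and $s=\ln(8D)$, and take a union bound over $\chi$. Since $|\mathcal C|\dim\mathcal V_{q-1}\le D$, with probability at least $7/8$,
$$\frac1N\sum_{j=1}^N\|\Delta_{f_j,\chi}v\|^2\le\kappa^2\|v\|^2\qquad\text{for all }\chi\in\mathcal C,\ v\in\mathcal V_{q-1}.\tag{3}$$
By Markov's inequality, with probability at least $7/8$,
$$\frac1N\sum_{j=1}^N\|E_{f_j}1\|^2\le8\delta^2\le\kappa^2.\tag{4}$$
Fix a class satisfying both. Neither event refers to an algorithm.

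**Step 3: Accumulating the error.** Fix an algorithm with memory space $\mathcal W$. We view $\psi_t$ as a unit vector in $\mathcal V_t\otimes\mathcal W$, and let $\Gamma_f$ and $E_f$ act on the first factor. They commute with $W_t$. Define
$$\eta_t\triangleq\Big(\frac1N\sum_j\|E_{f_j}\psi_t\|^2\Big)^{1/2}.$$
By (4), $\eta_0\le\kappa$. In the basis that diagonalises $O_t$, write $\psi_{t-1}=\sum_wv_w\otimes|w\rangle$, and let $\chi_w$ be the diagonal entries. Then
$$E_f\psi_t=W_t\Big(O_tE_f\psi_{t-1}+\sum_w\Delta_{f,\chi_w}v_w\otimes|w\rangle\Big).$$
Both $W_t$ and $O_t$ are unitary on $\mathcal H\otimes\mathcal W$, and $\sum_w\|v_w\|^2=1$. The triangle inequality and (3) give $\eta_t\le\eta_{t-1}+\kappa$. Hence, $\eta_q\le(q+1)\kappa$.

**Step 4: The final measurement.** Let $F_j$ be the projector on $\mathcal W$ onto the outcomes whose list contains $j$. Then $\sum_jF_j\preceq\ell I$, and
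$$\mathbb P(J\in\mathcal L)=\frac1N\sum_j\big\|F_j\sqrt{L_{f_j}}\,\psi_q\big\|^2.$$
Since $F_j$ commutes with $\Gamma_{f_j}$,
$$\sqrt{\mathbb P(J\in\mathcal L)}\le\Big(\frac1N\sum_j\|\Gamma_{f_j}F_j\psi_q\|^2\Big)^{1/2}+\eta_q\le\sqrt{\frac{\ell\Lambda}N}+(q+1)\kappa.\qquad\square$$

### C. Proof of Corollary 1

For $B\ge100$,
$$\ln(8D)\le\ln8+29B\ln B\le2B^2.\tag{5}$$
Thus, $\kappa^2\le128B^{-6}+8B^{-6}$, and $(q+1)\kappa\le12B^{-2}$. Also, $\sqrt{\ell\Lambda/N}\le\sqrt2\,B^{-3}$ for $\ell=2B^2$. Theorem 1 gives $\mathbb P(J\in\mathcal L)\le(13B^{-2})^2\le1/B$. $\square$

## Appendix C. Truncations

### A. Proof of Lemma 1

Let $\Gamma_f$ multiply by $\sqrt{L_f}\,\mathbf 1\{L_f\le\Lambda\}$, so that $\|\Gamma_f\|^2\le\Lambda$. It suffices to show that $\mathbb E_f[L_f(z)\mathbf 1\{L_f(z)>\Lambda\}]\le\delta^2$ for every $z$.

Let $m\le q$ be the number of rows. For fixed $z$, the signs $\xi_i=\langle f(i),y_i\rangle$ are independent and uniform. Weighting by $L_f(z)=\prod_i(1+\beta\xi_i)$ makes them independent with mean $\beta$. The expectation above is the probability, under this new law, that $\sum_{i\le m}\ln(1+\beta\xi_i)>\ln\Lambda$.

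Each summand has mean
$$\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}\le\frac{\beta^2}2+\beta^4,$$
and lies in an interval of length $\ln\frac{1+\beta}{1-\beta}\le3\beta$. Lemma 5 bounds the probability by $\delta^2$. $\square$

### B. Proof of Lemma 2

Let $w\triangleq\beta^2(n\nu+q/k)$ and $\gamma\triangleq\sqrt{1-\beta^2}$, so that $\gamma^2\ge3/4$.

**Step 1: A family of operators.** Suppose that $f(i)=se_j$ with $s=\pm1$, and write $y=y_{ij}$. The functions of $y$ have the orthonormal basis $(1,y)$. They also have the orthonormal basis
$$g_0=\sqrt{1+\beta sy},\qquad g_1=\sqrt{1+\beta sy}\;\frac{y-\beta s}{\gamma}.$$
Multiplication by $\sqrt{1+\beta sy}$ sends $1$ to $g_0$, and $y$ to $\beta sg_0+\gamma g_1$. For complex $\zeta\ne0$, consider the operator whose matrix from $(1,y)$ to $(g_0,g_1)$ is
$$A(\zeta)=\begin{pmatrix}1&s\,a(\zeta)\\ s\,b(\zeta)&\gamma\end{pmatrix},\qquad a(\zeta)=\frac{\beta(\zeta-\nu)}{1-\nu},\qquad b(\zeta)=\frac{\beta\nu(1-1/\zeta)}{(1-\nu)\gamma}.$$
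Let $A_f(\zeta)$ apply this operator to the sign selected by $f$ in each row, and the identity to all other signs. Then $A_f(1)=\sqrt{L_f}$. Moreover, $A_f(\zeta)=\sum_{p=-n}^n\zeta^pG_{f,p}$ for some operators $G_{f,p}$.

**Step 2: A worst-case bound on the circle $|\zeta|=\sqrt\nu$.** On this circle, $\nu/\bar\zeta=\zeta$, and hence $a+\gamma\bar b=0$. Thus, the two columns of $A(\zeta)$ are orthogonal. Also,
$$|a|\le\frac{\beta\sqrt\nu}{1-\sqrt\nu}\le2\beta\sqrt\nu,\qquad|b|^2=\frac{|a|^2}{\gamma^2}\le6\beta^2\nu.$$
It follows that $\|A(\zeta)\|^2\le1+6\beta^2\nu$ and $\|A_f(\zeta)\|\le e^{3w}$. By Cauchy's coefficient formula,
$$\|G_{f,p}\|\le\nu^{-p/2}e^{3w}.\tag{6}$$

**Step 3: An average bound on the circle $|\zeta|=2$.** Here, $|a|\le3\beta$ and $|b|^2\le4\beta^2\nu^2/\gamma^2\le2\beta^2\nu$. The off-diagonal entries of $A^*A$ are proportional to $s$. Averaging over $s$ leaves
$$\mathrm{diag}\big(1+|b|^2,\ \gamma^2+|a|^2\big)\preceq\mathrm{diag}\big(1+2\beta^2\nu,\ 1+8\beta^2\big).$$
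Next, we average over $j\in[k]$. The resulting operator on row $i$ is diagonal in the monomials. On a monomial of degree $d_i$, its eigenvalue is at most $1+2\beta^2\nu+8\beta^2d_i/k$.

The values $f(i)$ are independent, so $\mathbb E_f[A_f^*A_f]$ is the tensor product of these row operators. On $\mathcal V_q$, we have $\sum_id_i\le q$, and its eigenvalues are at most $\exp(2n\nu\beta^2+8q\beta^2/k)\le e^{8w}$. Cauchy's formula and Minkowski's inequality give
$$\big(\mathbb E_f\|G_{f,p}v\|^2\big)^{1/2}\le2^{-p}e^{4w}\|v\|\qquad\text{for }v\in\mathcal V_q.\tag{7}$$

**Step 4: Cutting the expansion.** Let $h\triangleq\lceil\log_2(2e^{4w}/\delta)\rceil$ and $\Gamma_f\triangleq\sum_{p<h}G_{f,p}$. By (7), the root mean square error on a unit vector of $\mathcal V_q$ is at most $2^{1-h}e^{4w}\le\delta$. By (6) and $\sqrt\nu\le1/2$,
$$\|\Gamma_f\|\le e^{3w}\frac{\nu^{-(h-1)/2}}{1-\sqrt\nu}\le e^{3w}\nu^{-h/2}.$$
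Since $\delta,\nu\le1/4$, we have $h\le6w+3\ln(1/\delta)$ and $6w\le5w\ln(1/\nu)$. Therefore, $\|\Gamma_f\|^2\le\exp\big((11w+3\ln(1/\delta))\ln(1/\nu)\big)=\Lambda$. $\square$

### C. Proof of Lemma 3

**Step 1: One row.** On the functions of row $i$, define
$$\varphi_i(u,y)\triangleq\langle f(i,u),y\rangle,\qquad\omega_i\triangleq\sqrt{1+\beta\varphi_i}.$$
The function $\varphi_i$ is orthogonal to the constants, and $\omega_i$ is a unit vector. Let $M_i$ multiply by $\omega_i$. Then $\sqrt{L_f}=\bigotimes_iM_i$ and $\mathbb E_f[M_i^*M_i]=I$.

Let $P$ project onto the constants and $Q_i$ onto $\omega_i$. Set
$$M_i'\triangleq M_iP+(I-Q_i)M_i(I-P).$$
The two summands have orthogonal ranges, so $\|M_i'v\|^2\le\|Pv\|^2+\|M_i(I-P)v\|^2$. Hence, $\mathbb E_f[(M_i')^*M_i']\preceq I$. Furthermore,
$$(M_i-M_i')v=\langle1+\beta\varphi_i,(I-P)v\rangle\,\omega_i=\beta\langle\varphi_i,v\rangle\,\omega_i.$$
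Write $\langle\varphi_i,v\rangle=U^{-1}\sum_u\xi_u$, with $\xi_u=\mathbb E_y[\varphi_i(u,y)v(u,y)]$. As functions of $f$, the $\xi_u$ are independent and centred, and $|\xi_u|^2\le\mathbb E_y|v(u,y)|^2$. Thus,
$$\mathbb E_f\big[(M_i-M_i')^*(M_i-M_i')\big]\preceq I/U.$$

**Step 2: All rows.** Let $M'\triangleq\bigotimes_iM_i'$. Then
$$\sqrt{L_f}-M'=\sum_{i=1}^nZ_i,\qquad Z_i\triangleq\Big(\bigotimes_{j<i}M_j'\Big)\otimes(M_i-M_i')\otimes\Big(\bigotimes_{j>i}M_j\Big).$$
The factors for different rows are independent, so $\mathbb E_f[Z_i^*Z_i]\preceq I/U$. By Minkowski's inequality,
$$\big(\mathbb E_f\|(\sqrt{L_f}-M')v\|^2\big)^{1/2}\le\frac n{\sqrt U}\|v\|.\tag{8}$$

**Step 3: Decomposing by rows.** A product of $q$ elements of $\mathcal C$ is a character of the group of tables. It is nontrivial on at most $q$ rows and has degree at most $q$ in the signs. Grouping characters by the set $S$ of rows on which they are nontrivial, we write $v\in\mathcal V_q$ as an orthogonal sum $\sum_{|S|\le q}v_S$. The function $v_S$ depends only on the rows in $S$, and has mean zero in each of them.

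For a function $g$ of the rows in $S$, let
$$R_Sg\triangleq\Big(\bigotimes_{i\in S}(I-Q_i)\Big)g\ \otimes\ \bigotimes_{i\notin S}\omega_i.$$
For each $f$, the maps $R_S$ are contractions with pairwise orthogonal ranges. With $M_S\triangleq\bigotimes_{i\in S}M_i$, the definition of $M_i'$ gives $M'v=\sum_SR_SM_Sv_S$.

**Step 4: Truncating each part.** Once the tags $(u_i)_{i\in S}$ are fixed, $v_S$ is a polynomial of degree at most $q$ on an untagged table with $|S|$ rows. Let $\Gamma_f^S$ apply to it the assumed truncation for the policy $i\mapsto f(i,u_i)$, separately for each value of the tags. For $S=\emptyset$, let $\Gamma_f^S$ be the identity. For fixed tags, this policy is uniformly random. Averaging over the tags gives
$$\|\Gamma_f^Sv_S\|^2\le\Lambda\|v_S\|^2,\qquad\mathbb E_f\|(\Gamma_f^S-M_S)v_S\|^2\le\delta^2\|v_S\|^2.$$
Define $\Gamma_fv\triangleq\sum_SR_S\Gamma_f^Sv_S$. By orthogonality of the ranges, $\|\Gamma_fv\|^2\le\Lambda\|v\|^2$ and $\mathbb E_f\|(\Gamma_f-M')v\|^2\le\delta^2\|v\|^2$. Adding the error (8) completes the proof. $\square$

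## Appendix D. Lower Bounds

Each bound is proved on average in the planted experiment. It then holds for at least one table.

### A. Proof of Theorem 2

**Step 1: Parameters.** Let $U=1$, $\nu=10^{-5}$ and
$$\beta^2=\min\Big\{\frac14,\frac{\nu k\ln N}q\Big\},\qquad n=\Big\lceil\frac{64\ln N}{\beta^2}\Big\rceil,\qquad B=100+q+K+\lceil\ln N\rceil.$$
We have $\ln B\le O(\ln(Kq))+\ln\ln N$. For large $C$, the hypothesis thus gives $\ln N\ge\max\{1/\nu,130\ln B\}$. In particular, $1/\beta^2\le\max\{4,q\}$ and $n\le B^7$.

Since $n\beta^2\le65\ln N$, Lemma 2 with $\delta=B^{-3}$ gives
$$\ln\Lambda\le12\,(11\cdot66\,\nu\ln N+9\ln B)\le0.1\ln N+108\ln B.$$
Hence, $N\ge\Lambda B^8$, and Corollary 1 applies.

**Step 2: The planted policy is the best.** Let $\mathcal G$ be the event that $V_z(f_J)\ge\frac12+\frac{3\beta}8$ and that $V_z(f_j)\le\frac12+\frac\beta8$ for all $j\ne J$.

Consider the joint draw of the class, $J$ and $z$. For $j\ne J$, the policy $f_j$ is independent of $z$, so $V_z(f_j)$ is an average of $n$ fair bits. Given $f_J$, the value $V_z(f_J)$ is an average of $n$ independent bits with mean $(1+\beta)/2$. By Lemma 5,
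$$\mathbb P(\mathcal G^c)\le Ne^{-n\beta^2/32}\le1/N.$$
By Markov's inequality, with probability at least $1/2$ over the class, the conditional probability of $\mathcal G^c$ is at most $2/N$. Fix a class with this property that also satisfies the conclusion of Corollary 1.

**Step 3: Suboptimality.** A proper learner returns some $f_{\hat J}$, and $\mathbb P(\hat J=J)\le1/B$. Its suboptimality is always nonnegative, and is at least $\beta/4$ on $\mathcal G\cap\{\hat J\ne J\}$. Therefore,
$$\mathbb E[V^\star-V_z(\hat\pi)]\ge\frac\beta4\Big(1-\frac2N-\frac1B\Big)\ge\frac\beta8.$$
As $k\ge K/3$, this is the first claim.

**Step 4: Regret.** Run a learner for Algorithm 1 and return $\pi_t$ for a uniform $t\in[T]$. This uses at most $q=2T$ calls, and its expected suboptimality is the regret divided by $T$. Since $\ln(2KT)\le2\ln(KT)$, the first claim applies. The upper bound is (1). $\square$

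### B. Proof of Proposition 2

**Step 1: Choosing the class.** As $n/\sqrt U=B^{-3}$, Lemma 3 provides a $(\Lambda,2B^{-3})$-truncation, and Corollary 1 applies.

For $j\ne j'$, the product $\langle f_j,f_{j'}\rangle$ is an average of $nU$ independent centred variables in $[-1,1]$. By Lemma 5, the probability that one of these products exceeds $1/(2B^2)$ is at most $e^{2B}\exp(-nU/(8B^4))<1/4$. Fix a class for which none does, and for which the conclusion of Corollary 1 holds.

**Step 2: A policy determines a short list.** Let $\mathcal L(\pi)\triangleq\{j:\langle\pi,f_j\rangle\ge1/B\}$, and let $\ell$ be its size. Policies are unit vectors for the inner product in (2). By the Cauchy–Schwarz inequality,
$$\frac{\ell^2}{B^2}\le\Big\|\sum_{j\in\mathcal L(\pi)}f_j\Big\|^2\le\ell+\frac{\ell^2}{2B^2}.$$
Thus, $\ell\le2B^2$. The list $\mathcal L(\hat\pi)$ is computed without further queries, so
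$$\mathbb P\big(\langle\hat\pi,f_J\rangle\ge1/B\big)\le1/B.\tag{9}$$

**Step 3: The algorithm cannot overfit the table.** Condition on $J$. Call $(z,\pi)$ *bad* if
$$V_z(\pi)>\frac12+\frac\beta2\langle\pi,f_J\rangle+\frac\beta{2B}.$$
For fixed $\pi$, Equation (2) and Lemma 5 bound the probability of this event by $\exp(-n\beta^2/(2B^2))\le e^{-B^3/2}$.

The coordinates of $\psi_q$ lie in $\mathcal V_q$. Hence, all the vectors $\psi_q(z)$ lie in one subspace of $\mathcal W$ of dimension at most $D$. Let $F$ project onto this subspace, and let $F_\pi$ be the measurement projector for the output $\pi$. Then $\|F_\pi\psi_q(z)\|^2\le\mathrm{tr}(F_\pi F)$ for all $z$, and $\sum_\pi\mathrm{tr}(F_\pi F)\le D$. Using (5),
$$\mathbb P\big((z,\hat\pi)\text{ is bad}\big)\le\sum_\pi\mathrm{tr}(F_\pi F)\,e^{-B^3/2}\le e^{2B^2-B^3/2}\le B^{-3}.\tag{10}$$

**Step 4: Concluding.** By Lemma 5, $V_z(f_J)\ge\frac12+\frac\beta2-\frac\beta{2B}$ except with probability $B^{-3}$. Together with (9), (10) and $V^\star\ge V_z(f_J)$, this proves (a).

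For (b), we have $\mathbb E[V^\star]\ge\frac12+\frac\beta2$. By (9), $\mathbb E\langle\hat\pi,f_J\rangle\le2/B$. By (10) and $\beta\ge1/B$,
$$\mathbb E[V_z(\hat\pi)]\le\frac12+\frac\beta2\cdot\frac2B+\frac\beta{2B}+B^{-3}\le\frac12+\frac\beta2\cdot\frac4B.\qquad\square$$

### C. Proof of Theorem 3

Let $B=100+q+K+\lceil\ln N\rceil$ and
$$\beta^2=\min\Big\{\frac14,\ \frac{k\ln N}{28\,q\ln(4k)}\Big\}.$$
For large $C$, we have $1/\beta^2\le\max\{4,q\}$, so $1/\beta\le B$. We apply Lemma 2 to the tables with $m\le q$ rows, with $\nu=1/(4k)$ and $\delta=B^{-3}$. As $m\nu+q/k\le5q/(4k)$, the hypothesis of Lemma 3 holds with
$$\ln\Lambda=\tfrac12\ln N+9\ln B\,\ln(4k).$$
Thus, $N\ge\Lambda B^8$ provided that $\ln N\ge30\ln B\ln(4k)$.

To check this condition, note that $\ln(4k)\le2\ln K$ and $\ln B\le O(\ln(Kq))+\ln\ln N$. The hypothesis gives $\ln K\ln(Kq)\le\ln N/C$. It also gives $\ln K\le\sqrt{\ln N/C}$, and hence $\ln K\,\ln\ln N\le\ln N/\sqrt C$. So the condition holds for large $C$.

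Proposition 2(b) now gives expected suboptimality at least $0.48\beta$, which is the first claim. The regret bound follows as in Step 4 of the proof of Theorem 2. $\square$

### D. Proof of Theorem 4

**Step 1: Classification as a table problem.** Take $k=1$, and let $\mathcal D$ be uniform on the labelled points $((i,u_i),y_i)$. Policies are classifiers, and $V_z$ is the accuracy.

The state-preparation unitary applies a Fourier transform to the row register, and then writes $u_i$ and $y_i$ by group addition. In the Fourier basis, the writing step is diagonal with entries $e^{2\pi\sqrt{-1}\,bu_i/U}y_i^c\in\mathcal C$. A membership query for the labelling $(i,u)\mapsto y_i$ has the same form with $b=0$. As in Proposition 1, a learner with $q$ calls is a $q$-query algorithm.

**Step 2: The lower bound.** Let $\beta=2\epsilon/(1-4/B)$. Since $4/B\le\epsilon^2/25$, we have $\beta^2\le4\epsilon^2(1+\epsilon^2/10)$. In particular, $\beta\le1/2$. Also, $q,1/\beta,\ln N\le B$.

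We apply Lemma 1 with $\delta=B^{-3}$. By the assumption on $q$,
$$\ln\Lambda=\frac{q\beta^2}2(1+2\beta^2)+3\beta\sqrt{3q\ln B}\le(1-\theta+9\epsilon^2)\ln N+8\sqrt{\ln N\ln B}.$$
As $q\ge1$ forces $\theta<1$, we have $\ln B\le\ln N$, and so $8\ln B\le8\sqrt{\ln N\ln B}$. By the definition of $\theta$, it follows that $\Lambda B^8\le N$. By Proposition 2(a), with probability at least $1-2/B$, the excess error is at least
$$\epsilon\,\frac{1-3/B}{1-4/B}>\epsilon.$$

**Step 3: Consequences.** In the limit of (a), $\theta\to0$, which gives the lower bound. For the upper bound, measure $q$ examples and minimise the empirical error. We apply Lemma 5 in one direction to all classifiers, and in the other direction to a best one. With probability at least $2/3$, the excess error is at most
$$\frac{\sqrt{\ln(6N)}+\sqrt{\ln6}}{\sqrt{2q}}.$$
This proves (a).

For (b), take $N=2^d$. A class of this size has VC dimension at most $d$. Since $9\epsilon^2\le0.36$ and $\ln B=O(\ln(d/\epsilon))$, we have $\theta\le1/2$ for large $C$. This gives $\Omega(d/\epsilon^2)$, and Lemma 7 gives the upper bound. $\square$

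## Appendix E. Existing Technical Results

**Lemma 4** (Matrix Chernoff bound, from Theorem 1.1 of [25]). Let $X_1,\dots,X_N$ be independent random $p\times p$ Hermitian matrices with $0\preceq X_j\preceq RI$ and $\sum_j\mathbb E[X_j]\preceq mI$. For every $s>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge8m+Rs\Big)\le p\,e^{-s}.$$
This is the bound $p\,(em/t)^{t/R}$ on the tail at level $t$, evaluated at $t=8m+Rs\ge e^2m$.

**Lemma 5** (Hoeffding's inequality [26]). Let $S$ be a sum of $n$ independent variables, each lying in an interval of length $b$. For every $t>0$, both $\mathbb P(S-\mathbb ES\ge t)$ and $\mathbb P(S-\mathbb ES\le-t)$ are at most $\exp(-2t^2/(nb^2))$.

**Lemma 6** (Exp4, Theorem 18.1 of [1]). With $K$ actions, $N$ experts and rewards in $[0,1]$, Exp4 with no forced exploration and learning rate $\sqrt{2\ln N/(KT)}$ has expected regret at most $\sqrt{2KT\ln N}$.

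**Lemma 7** (Agnostic sample complexity [27]). For a class of VC dimension at most $d$, where $d\ge1$, empirical risk minimisation on $O(d/\epsilon^2)$ independent examples has excess error at most $\epsilon$ with probability at least $2/3$.
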